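# NECESSARY AND SUFFICIENT QUALIFICATION CONDITIONS FOR THE CONVERGENCE OF THREE-OPERATOR SPLITTING AND RELATED PROXIMAL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which conditions on the domains, and which conditions on the objective, guarantee the convergence of proximal splitting for a solvable sum of convex functions in a real Hilbert space. For prescribed domains with at least two common points, an anchored relaxed inertial three-operator algorithm converges strongly on all solvable problems if and only if the domains satisfy the Attouch–Brezis condition. When this condition fails, even weak convergence fails, on some such problem, for every linear-span method that has continuous coefficients and converges in all Hilbert spaces whenever multipliers exist. In finite dimensions, the condition is necessary for all methods that see only proximal points and the function values there, including discontinuous and randomized methods. In a separable space, the algorithm converges for all splittings of a solvable objective if and only if the domain of the objective affinely spans the space or its minimizers form an affine subspace of finite codimension. No continuous proximal method that converges whenever multipliers exist covers a further objective.

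**Keywords.** Attouch–Brezis condition; Constraint qualification; Convex minimization problem; Strong convergence; Three-operator splitting.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $N\ge 2$. We study the problem
$$\min_{x\in H}F(x):=f(x)+\sum_{i=1}^N g_i(x),\tag{1.1}$$
where each $g_i$ is proper, lower semicontinuous, and convex, and $f$, which collects the smooth terms, is convex with an $L$-Lipschitz gradient, $L>0$. Its solution set is denoted by $S$. Splitting algorithms for (1.1) include the Douglas–Rachford algorithm [1], the parallel proximal algorithm [2], and the generalized forward-backward algorithm [3]. For $N=2$, Davis and Yin [4] introduced the iteration
$$y_n=prox_{\gamma g_2}z_n,\quad x_n=prox_{\gamma g_1}[2y_n-z_n-\gamma\nabla f(y_n)],\quad z_{n+1}=z_n+\rho_n(x_n-y_n),$$
and Cui et al. [5] added inertia to it. Guo and Wang [6] added a viscosity term to obtain strong convergence, and they treated general $N$ in a product space.

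The standard convergence proofs need a fixed point of the iteration. One exists exactly when (1.1) *has multipliers*, that is,
$$0\in\nabla f(x)+\partial g_1(x)+\cdots+\partial g_N(x)\quad\text{for some }x\in H.\tag{1.2}$$
The results of [6] are stated under the hypothesis one would like to have, namely $S\neq\emptyset$ alone. However, $S\ne\emptyset$ does not imply (1.2), so [6, Lemma 2.8] needs a qualification condition (see Example 1). The standard one is due to Attouch and Brezis [7]. For $N=2$, it reads
$$\operatorname{cone}(\operatorname{dom}g_1-\operatorname{dom}g_2)\ \text{ is a closed linear subspace.}\tag{1.3}$$

Necessity results are known for the existence of multipliers. Gould and Tolle [8] identified the weakest qualification in smooth programming. Ernst and Théra [9] showed that the Moreau–Rockafellar–Robinson condition is, in a suitable sense, necessary for the subdifferential sum rule. These are the closest predecessors of this paper, but they do not decide what algorithms need, since algorithms can succeed without multipliers. The Dykstra-like algorithm of Bauschke and Combettes [10] computes $prox_{g_1+g_2}$ as soon as the two domains meet. Ryu et al. [11] proved that, in finite dimensions and without a duality gap, the Douglas–Rachford objective values of a solvable problem have the optimal value as their lower limit. For inconsistent problems and augmented Lagrangian methods, see [12, 13]. The impossibility theorem of Ryu [14] concerns a different matter, the memory of stationary splittings.

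This raises the question whether a better proof or a better algorithm could replace (1.3) by something weaker. We prove the following answers. The classes of methods are specified in Definition 2.7.

* **Conditions on the domains (Theorem 4.1).** Fix any $N$ domains with at least two common points. If they satisfy the Attouch–Brezis condition, a version of the algorithm of [6] converges strongly on every solvable problem with these domains. If they do not, every continuous linear-span method that converges under (1.2) in all Hilbert spaces fails to converge weakly on one of these problems. The method may use unlimited memory, inertia, anchors, and adaptive step sizes.
* **Arbitrary methods (Proposition 4.2).** If, for such domains, the cone in the condition is not even a linear subspace, then every method that sees only proximal points and the values there fails on some solvable problem. A randomized method fails with probability greater than $1/4$. In finite dimensions, this covers every violation of the condition.
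* **Conditions on the objective (Theorem 5.1).** Let $H$ be separable and $S\neq\emptyset$. The algorithm converges for every splitting of $F$ if and only if $\operatorname{aff}\operatorname{dom}F=H$ or $S$ is an affine subspace of finite codimension. For any other $F$, each continuous method that converges under (1.2) diverges on some splitting.

In these results the bad problem depends on the method. Hypotheses on individual terms beyond their domains, such as polyhedrality, are outside their scope.

The convergence proof uses Halpern's comparison [15] with Browder's curve [16]. The necessity proofs use resisting oracles in the sense of Nemirovsky and Yudin [17], ultrapowers [18], convex interpolation as in [19], and Baire's theorem. The new ingredients are the constructions that turn an arbitrary violation of the conditions into a divergent run.

Section 2 collects definitions and lemmas. Section 3 presents the algorithm and proves its strong convergence. Sections 4 and 5 contain the two characterizations, and Section 6 gives examples.

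## 2. Preliminaries

We write $\Gamma_0(H)$ for the class of proper, lower semicontinuous, convex functions on $H$, and $\chi_C$ for the indicator function of $C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Standard facts of convex analysis are taken from [20, 21].

In $H^N$, let $\mathbf V=\{(x,\dots,x):x\in H\}$, and let $Q$ be the projection onto $\mathbf V^\perp=\{\mathbf v:\sum_iv_i=0\}$.

**Definition 2.1.** Convex sets $D_1,\dots,D_N$ with a common point satisfy the *Attouch–Brezis condition* (AB) if the convex cone
$$\mathcal K:=\bigcup_{t>0}t\,Q(D_1\times\cdots\times D_N)$$
is a closed linear subspace.

For $N=2$, this is (1.3). In finite dimensions, it says that the relative interiors of the $D_i$ have a common point.

**Lemma 2.2.** [7] *If $\varphi,\psi\in\Gamma_0(H)$ and $\operatorname{cone}(\operatorname{dom}\varphi-\operatorname{dom}\psi)$ is a closed linear subspace, then $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$.*

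Applied in $H^N$ to $\sum_i g_i(x_i)$ and $\chi_{\mathbf V}$, this shows that (1.2) holds if $S\ne\emptyset$ and the sets $\operatorname{dom}g_i$ satisfy (AB).

**Lemma 2.3.** [16] *Let $R:H\to H$ be nonexpansive and $a\in H$. For $\lambda\in(0,1)$, there is a unique $b_\lambda$ with $b_\lambda=\lambda a+(1-\lambda)Rb_\lambda$. If $R$ has a fixed point, then $b_\lambda$ converges strongly to a fixed point as $\lambda\to0$.*

**Lemma 2.4.** [22] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+o(\lambda_n)+U_n$, where $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$, $U_n\ge0$, and $\sum U_n<\infty$. Then $a_n\to0$.*

**Definition 2.5.** A sequence $g^k$ in $\Gamma_0(H)$ *Mosco converges* to $g\in\Gamma_0(H)$ if $x^k\rightharpoonup x$ implies $\liminf g^k(x^k)\ge g(x)$, and each $x$ admits $x^k\to x$ with $g^k(x^k)\to g(x)$. For tuples of functions, this is understood componentwise.

**Lemma 2.6.** [23, Chapter 3]

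(i) *An increasing sequence in $\Gamma_0(H)$ with a proper supremum Mosco converges to that supremum.*

(ii) *If $g^k$ Mosco converges to $g$, $\gamma>0$, and $w\in H$, then $p^k:=prox_{\gamma g^k}w\to p:=prox_{\gamma g}w$ and $g^k(p^k)\to g(p)$.*

(iii) *If $H$ is separable, Mosco convergence is the convergence of a complete metric on $\Gamma_0(H)$.*

Our negative results use $f=0$, so we define methods for problems $\mathbf g=(g_1,\dots,g_N)$.

**Definition 2.7.** (i) At step $n$, a *proximal method* chooses an index $i_n$, a step size $\gamma_n>0$, and a point $w_n\in H$. It receives $p_n=prox_{\gamma_ng_{i_n}}w_n$ and $g_{i_n}(p_n)$, and returns an estimate $X_n=X_n(\mathbf g)\in H$. The choices and the estimate are arbitrary functions of the answers received so far. A *randomized* method may also use a random seed, provided that $i_n$, $p_n$, and $X_n$ are random variables for each problem.

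(ii) A deterministic proximal method is *continuous* if $\{i_n\}$ is fixed in advance and $\gamma_n$, $w_n$, $X_n$ are norm-continuous functions of the answers.

(iii) A continuous method is a *span method* if $w_n$ and $X_n$ are linear combinations of finitely many starting vectors and the points $p_j$ received so far. The coefficients and $\gamma_n$ must be continuous functions of the Gram matrix of these vectors and of the values received. These functions are defined for all positive semidefinite matrices and all real values, so the method can be run in any Hilbert space.

(iv) A method is *sound on $H$* if $X_n$ converges weakly to a minimizer for every problem on $H$ that has multipliers. A span method is *sound* if this holds in every Hilbert space and for all starting vectors.

Soundness is the usual convergence guarantee of a splitting algorithm. Moving the origin or adding a constant to $g_1$ preserves each of these classes; for a span method, the translation vector becomes one more starting vector.

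**Lemma 2.8.** *If a method is continuous and $\mathbf g^k$ Mosco converges to $\mathbf g$, then $X_n(\mathbf g^k)\to X_n(\mathbf g)$ for each $n$.*

*Proof.* Proximal operators are nonexpansive, and $\|prox_{\gamma' g}w-prox_{\gamma g}w\|\le|1-\gamma'/\gamma|\,\|w-prox_{\gamma g}w\|$. Hence the proximal points in Lemma 2.6(ii) still converge if $\gamma,w$ are replaced by $\gamma^k\to\gamma$, $w^k\to w$. So do the values, because the associated subgradients are bounded. Induction on $n$ completes the proof. □

## 3. The Iterative Algorithm and Its Convergence Analysis

We use the product-space algorithm of [6] with a constant step size, a constant relaxation, and a constant anchor $a\in H$. Let $\mathbf z_0,\mathbf z_{-1}\in H^N$. For $n\ge0$ and $i=1,\dots,N$, set
$$\begin{aligned}
\theta_{i,n}&=z_{i,n}+\xi_n(z_{i,n}-z_{i,n-1}),\\
y_n&=\tfrac1N\textstyle\sum_{j=1}^N\theta_{j,n},\\
x_{i,n}&=prox_{\gamma g_i}[2y_n-\theta_{i,n}-\tfrac\gamma N\nabla f(y_n)],\\
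z_{i,n+1}&=\lambda_na+(1-\lambda_n)[\theta_{i,n}+\rho(x_{i,n}-y_n)]+\delta_{i,n},
\end{aligned}\tag{3.1}$$
where $\xi_n\ge0$, $\lambda_n\in(0,1)$, and $\boldsymbol\delta_n$ is a perturbation. The following conditions are assumed whenever we refer to (3.1):

(C1) $0<\gamma<2N/L$ and $0<\rho\le2-\gamma L/(2N)$;

(C2) $\lambda_n\to0$, $\sum\lambda_n=\infty$, and $|1/\lambda_{n+1}-1/\lambda_n|=o(\lambda_n)$, as for $\lambda_n=(n+2)^{-1/3}$;

(C3) $\sum\xi_n\|\mathbf z_n-\mathbf z_{n-1}\|<\infty$ and $\sum\|\boldsymbol\delta_n\|<\infty$.

**Theorem 3.1.** *Suppose that (1.1) has multipliers, or that $S$ is a nonempty affine subspace of finite codimension. Then the sequence $\{y_n\}$ generated by (3.1) converges strongly to a point of $S$.*

*Proof.* We first reduce the claim to one about Browder's curve, and then treat the two hypotheses.

For $\mathbf b\in H^N$, put
$$y=\tfrac1N\textstyle\sum_ib_i,\qquad x_i=prox_{\gamma g_i}[2y-b_i-\tfrac\gamma N\nabla f(y)],\qquad d_i=x_i-y.\tag{3.2}$$
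The map $\mathbf b\mapsto\mathbf b+\mathbf d$ is the Davis–Yin operator of $\frac1N\sum f(x_i)+\sum g_i(x_i)+\chi_{\mathbf V}$. It is averaged with constant $(2-\gamma L/(2N))^{-1}$ by [4, Proposition 2.1]. Hence $R\mathbf b:=\mathbf b+\rho\mathbf d$ is nonexpansive.

Let $\mathbf b_\lambda$ be given by Lemma 2.3 for $\mathbf a=(a,\dots,a)$, and let $c=\|R\mathbf a-\mathbf a\|$. From $\|R\mathbf b_\mu-\mathbf a\|\le(1-\mu)\|R\mathbf b_\mu-\mathbf a\|+c$, we get $\|R\mathbf b_\mu-\mathbf a\|\le c/\mu$. The identity
$$\mathbf b_\lambda-\mathbf b_\mu=(1-\lambda)(R\mathbf b_\lambda-R\mathbf b_\mu)+(\lambda-\mu)(\mathbf a-R\mathbf b_\mu)$$
then gives $\|\mathbf b_\lambda-\mathbf b_\mu\|\le c|1/\lambda-1/\mu|$. Consequently,
$$\|\mathbf z_{n+1}-\mathbf b_{\lambda_{n+1}}\|\le(1-\lambda_n)\|\mathbf z_n-\mathbf b_{\lambda_n}\|+o(\lambda_n)+\xi_n\|\mathbf z_n-\mathbf z_{n-1}\|+\|\boldsymbol\delta_n\|.$$
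By Lemma 2.4 and (C3), $\boldsymbol\theta_n-\mathbf b_{\lambda_n}\to0$. It remains to show that the average $y(\lambda)$ of the components of $\mathbf b_\lambda$ converges to a point of $S$.

Suppose that $q_i\in\partial g_i(x)$ and $\nabla f(x)+\sum q_i=0$. Then $b_i=x-\gamma q_i-\frac\gamma N\nabla f(x)$ defines a fixed point of $R$. Conversely, the average of any fixed point satisfies (1.2). So Lemma 2.3 settles the first case.

Now let $S$ be a translate of a closed subspace $Z$ of finite codimension. Put $g_0=f$, and let $c_i$ be the slope of a continuous affine minorant of $g_i$. For $z\in Z$, the recession functions satisfy
$$\sum_{i=0}^N\langle c_i,z\rangle\le\sum_{i=0}^Ng_i^\infty(z)=F^\infty(z)=0.$$
Since this also holds for $-z$, we have $g_i^\infty(\pm z)=\pm\langle c_i,z\rangle$, and so $g_i(x+z)=g_i(x)+\langle c_i,z\rangle$ for all $x$. Thus the problem, $R$, and $\mathbf b_\lambda$ decompose along $Z\oplus Z^\perp$. On $Z$, the terms are linear with zero sum, so the first case applies. We may therefore assume that $H$ is finite-dimensional and $S=\{p\}$.

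Use the notation (3.2) at $\mathbf b=\mathbf b_\lambda$. Then $\mathbf d=\kappa(\mathbf b-\mathbf a)$ with $\kappa=\lambda/(\rho(1-\lambda))$, and $y-b_i-d_i-\frac\gamma N\nabla f(y)\in\gamma\partial g_i(x_i)$. Put $\Delta=\nabla f(y)-\nabla f(p)$ and $p'=p-\frac\gamma N\nabla f(p)$. Add the subgradient inequalities at $p$ to $f(y)-f(p)\le\langle\nabla f(y),y-p\rangle-\frac1{2L}\|\Delta\|^2$. This gives
$$\begin{aligned}
\gamma\Big[f(y)+\sum_ig_i(x_i)-F(p)\Big]
&\le-\sum_i\langle d_i,b_i-p'+\tfrac\gamma N\Delta\rangle-\|\mathbf d\|^2-\tfrac\gamma{2L}\|\Delta\|^2\\
&\le-\sum_i\langle d_i,b_i-p'\rangle\le-\frac{\|\mathbf d\|^2}{2\kappa}+\frac{\kappa N}2\|a-p'\|^2,
\end{aligned}$$
where we used Young's inequality twice and $\gamma^2/(4N)\le\gamma/(2L)$. Hence the convex function
$$\Psi_\kappa(y,\mathbf x)=f(y)+\sum_ig_i(x_i)+\frac1{2\gamma\kappa}\sum_i\|x_i-y\|^2$$
is at most $F(p)+O(\kappa)$ on the segment from $(p,\dots,p)$ to $(y,\mathbf x)$.

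Suppose that $\|y(\lambda)-p\|\ge r>0$ along a sequence $\lambda\to0$. Take the points of these segments at distance $r$ from $(p,\dots,p)$. Any cluster point of them has the form $(q,\dots,q)$ with $q\ne p$ and $F(q)\le F(p)$. This contradicts $S=\{p\}$. □

In particular, (3.1) with $f=0$, $\gamma=\rho=1$, $\xi_n=0$, $\boldsymbol\delta_n=0$, and estimates $y_n$ is a sound span method.

## 4. The Weakest Condition on the Domains

Throughout this section, $D_1,\dots,D_N$ are domains of functions in $\Gamma_0(H)$, and $D=\bigcap_iD_i$ contains at least two points. The sets need not be closed. A problem (1.1) is called *admissible* if $\operatorname{dom}g_i=D_i$ for all $i$ and $S\ne\emptyset$.

**Theorem 4.1.** *The following statements are equivalent:*

*(i) $D_1,\dots,D_N$ satisfy (AB);*

*(ii) for every admissible problem, the sequence $\{y_n\}$ of (3.1) converges strongly to a point of $S$;*

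*(iii) some sound span method, with some starting vectors, has weakly convergent estimates on every admissible problem with $f=0$.*

*If $H$ is finite-dimensional, they are also equivalent to:*

*(iv) some randomized proximal method converges to a minimizer with probability at least $3/4$ on every admissible problem with $f=0$.*

*Proof.* Lemma 2.2 and Theorem 3.1 show that (i) implies (ii). By the last sentence of Section 3, (ii) implies (iii) and (iv). Proposition 4.4 below shows that (iii) implies (i). Finite-dimensional subspaces are closed, so Proposition 4.2 shows that (iv) implies (i). □

Both propositions use the following normalization. Move the origin so that $\pm e\in D$ for some $e\ne0$, and put $s(x)=\langle x,e\rangle/\|e\|^2$. Take any function in $\Gamma_0(H)$ with domain $D_i$, add $\|\cdot\|^2$, and subtract a constant so that the result $\tilde G_i$ satisfies $\tilde G_i(\pm e)\le-1$. Set
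$$G_i=\max\{\tilde G_i,0\},\qquad C_i=\{x:G_i(x)=0\},\qquad \mathcal C=Q(C_1\times\cdots\times C_N).$$
Then $G_i$ has domain $D_i$ and grows at least quadratically. The sets $C_i$ and $\mathcal C$ are convex and weakly compact, and $[-e,e]\subset C_i$.

Since $\tilde G_i(0)\le-1$, convexity gives $x/(1+G_i(x))\in C_i$ for $x\in D_i$. Hence $\mathcal C$ generates the cone $\mathcal K$, and the support function $\sigma_i\ge0$ of $C_i$ satisfies
$$\langle v,x\rangle\le\sigma_i(v)(1+G_i(x)),\qquad x\in D_i,\ v\in H.\tag{4.1}$$
The support function of $\mathcal C$ at $\mathbf v\in\mathbf V^\perp$ is $\sum_i\sigma_i(v_i)$.

### 4.1. Arbitrary proximal methods.

**Proposition 4.2.** *Suppose that $\mathcal K$ is not a linear subspace. Then no randomized proximal method converges weakly to a minimizer with probability at least $3/4$ on every admissible problem with $f=0$.*

*Proof.* The proof has three parts. We build problems whose minimizers lie on alternating sides, show that their differences can be hidden from the proximal operator, and pass to a limit problem.

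*Part 1.* The convex cone $\mathcal K$ is generated by the vectors $Q(0,\dots,y,\dots,0)$ with $y\in C_i$ in position $i$. The negative of one of them lies outside $\mathcal K$. After renumbering, let it be $-Q(y,0,\dots,0)$ with $y\in C_1$. Separating small positive multiples of this vector from $\mathcal C$ and rescaling, we obtain $\mathbf v^k\in\mathbf V^\perp$, $k\ge1$, with
$$\langle v_1^k,y\rangle=-4^k,\qquad\sum_i\sigma_i(v_i^k)\le4^{-k-2}.$$
Put $G=\sum_iG_i$. By (4.1) and $\sum_iv_i^k=0$,
$$|\langle v_i^k,x\rangle|\le4^{-k-2}(1+G(x)),\qquad x\in D.\tag{4.2}$$
Define
$$B_i=G_i+\sum_{k\ge1}2^{-k}\max\{\langle v_i^k,\cdot\rangle,-k\}.$$
Then $B_i\in\Gamma_0(H)$, $\operatorname{dom}B_i=D_i$, and $B_i\ge G_i-2$. Moreover, $\sum_iB_i\ge G$, and $\sum_iB_i(\pm e)=0$.

For integers $1=k_1<k_2<\cdots$ to be chosen, let
$$\psi_j=1-4^{-j}+4^{-j-1}|s(\cdot)-(-1)^j|,\qquad h_m=\max\Big\{0,\ \max_{1\le j\le m}\big(\psi_j+\langle v_1^{k_j},\cdot\rangle\big)\Big\},$$
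and $h_\infty=\sup_mh_m$. Since $\psi_j\le2+|s|$, (4.1) shows that $h_\infty$ is finite on $D_1$. Thus the coercive problems
$$\mathbf g^{(m)}=(B_1+h_m,B_2,\dots,B_N),\qquad 1\le m\le\infty,$$
are admissible.

Let $m<\infty$. At $(-1)^me$, the $j$th term in $h_m$ is at most $1-\frac7{16}4^{-j}\le1-4^{-m}$ for $j<m$. So the optimal value of $\mathbf g^{(m)}$ is at most $1-4^{-m}+4^{-m-2}$. By (4.2), the objective is everywhere at least $\psi_m-4^{-m-2}$. It follows that
$$|s(x)-(-1)^m|\le\tfrac12\quad\text{for every minimizer $x$ of }\mathbf g^{(m)}.\tag{4.3}$$

*Part 2.* Let $g=B_1+h_m$ and $q\in\partial g(p)$. We claim that
$$\langle v_1^k,p\rangle\le-k\quad\text{for all large }k.\tag{4.4}$$
Let $T_k=2^{-k}\max\{\langle v_1^k,\cdot\rangle,-k\}$. The function $g-T_k$ is convex, is at least $-2$, and is at most $g(y)+1$ at $y$. If $\langle v_1^k,p\rangle>-k$, then $T_k$ is linear near $p$, and the directional derivative of $g$ satisfies
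$$\langle q,y-p\rangle\le g'(p;y-p)\le g(y)+3+2^{-k}(k-4^k).$$
This is impossible for large $k$. Hence (4.4) holds, in particular, at every proximal point of $g$.

*Part 3.* Suppose that a method has the property in the statement. Given $k_1,\dots,k_m$, run it on $\mathbf g^{(m)}$. By (4.3) and Fatou's lemma, there is $n_m\ge m$ such that $(-1)^ms(X_{n_m})>1/4$ with probability at least $0.7$. By (4.4), we can choose $k_{m+1}>k_m$ such that, with probability at least $0.95$,
$$2+|s(p_n)|+\langle v_1^k,p_n\rangle\le0\quad\text{for all }k\ge k_{m+1}\text{ and all }n\le n_m\text{ with }i_n=1.\tag{4.5}$$
This defines all $k_m$, independently of the seed.

We have $h_\infty\ge h_m$, with equality at the points $p_n$ in (4.5). Increasing a function while keeping its value at a proximal point does not change that answer. Therefore, on the event (4.5), the first $n_m$ steps on $\mathbf g^{(\infty)}$ and on $\mathbf g^{(m)}$ coincide.

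For the run on $\mathbf g^{(\infty)}$, the events $A_m=\{(-1)^ms(X_{n_m})>1/4\}$ thus have probability at least $0.65$. So each $A_m\cap A_{m+1}$ has probability at least $0.3$, and infinitely many of these intersections occur with probability at least $0.3$. On that event, $s(X_n)$ diverges. This contradicts convergence with probability at least $3/4$. □

### 4.2. Span methods.

When $\mathcal K$ is a nonclosed subspace, the conclusion of Proposition 4.2 can be false (Example 3), and another argument is needed. The next lemma extracts a common pattern from every violation of (AB).

**Lemma 4.3.** *Suppose that (AB) fails. After moving the origin and replacing $e$ by $e/2$, there are vectors $y_i^k,v_i^k$ ($k\ge1$), numbers $\tau_i\ge0$ with $\tau:=\sum_i\tau_i>0$, and a constant $c$ such that, for all $i,j$:*

*(i) $G_i=0$ on $[-e,e]$ and on $y_i^k+[-e,e]$;*

*(ii) $y_i^k\rightharpoonup0$ and $y_i^k-y_j^k\to0$;*

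*(iii) $\sum_iv_i^k=0$, $\langle v_i^k,e\rangle=0$, and $\langle v_i^k,y_i^k\rangle\to-\tau_i$;*

*(iv) $\langle v_i^k,x\rangle\le c(1+\|x\|+G_i(x))$ for all $x$ and $k$.*

*Proof.* Suppose that, for some $\delta>0$, every $\mathbf u\in\mathcal C$ with $\|\mathbf u\|\le\delta$ satisfies $-2\mathbf u\in\mathcal C$. Then $\mathcal K$ is a subspace, and $4\mathbf u\in\mathcal C$ whenever $\mathbf u\in\mathcal C$ and $\|\mathbf u\|\le\delta/2$. If $\mathbf u\in\mathcal K$ and $\|\mathbf u\|\le\delta$, then $4^{-m}\mathbf u\in\mathcal C$ for large $m$, and repeated multiplication by $4$ gives $\mathbf u\in\mathcal C$. So $\mathcal K$ and the closed set $\mathcal C$ agree in a ball about $0$. Hence $\mathcal K$ is closed, contrary to the hypothesis.

There are therefore $\mathbf r^k\in C_1\times\cdots\times C_N$ with $Q\mathbf r^k\to0$ and $-2Q\mathbf r^k\notin\mathcal C$. Separation and rescaling give $\mathbf v^k\in\mathbf V^\perp$ with
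$$\sum_i\langle v_i^k,r_i^k\rangle=-1,\qquad\sum_i\sigma_i(v_i^k)<2.$$
Along a subsequence, all $r_i^k$ converge weakly to one point $r\in\bigcap_iC_i$. If $x_i\in C_i$ and $\sum_i\langle v_i^k,x_i\rangle\ge-1$, then each summand lies in $[-3,2]$. Thus $\langle v_i^k,r_i^k\rangle$, $\langle v_i^k,r\rangle$, and $\langle v_i^k,e\rangle$ are bounded.

For $|t|\le1$, the points $(r+te)/2$ and $(r_i^k+te)/2$ belong to $C_i$. Take $r/2$ as the new origin, replace $e$ by $e/2$, and put $y_i^k=(r_i^k-r)/2$. Then (i) and (ii) hold, and (iv) follows from (4.1). Along a subsequence, $\langle v_i^k,y_i^k\rangle\to-\tau_i$ with $\sum_i\tau_i=1/2$, and either $y_1^k\to0$ or $\inf_k\|y_1^k\|>0$.

It remains to correct the signs of the $\tau_i$. In the first case, replace $y_i^k$ and $\tau_i$ by $0$ whenever $\tau_i<0$. This preserves (i) and (ii). In the second case, add $(\tau_i-\frac1{2N})y_1^k/\|y_1^k\|^2$ to $v_i^k$. These corrections are bounded and sum to zero, and they change each $\tau_i$ into $\frac1{2N}$.

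Finally, project each $v_i^k$ onto $e^\perp$. This subtracts bounded multiples of $e$ with zero sum, and it keeps the limits because $y_i^k\rightharpoonup0$. Bounded corrections preserve (iv) with a larger $c$. □

**Proposition 4.4.** *Suppose that (AB) fails. For every sound span method and all starting vectors, there is an admissible problem with $f=0$ on which $\{X_n\}$ does not converge weakly.*

*Proof.* We use Lemma 4.3, with $s$ defined by the new $e$. For $k\ge1$ and $\epsilon\in\{-1,1\}$, put
$$\phi_i^{k,\epsilon}(x)=\max\Big\{\langle v_i^k,x\rangle,\ \tau_i\big(\tfrac12|s(x)-\epsilon|-1\big)\Big\}.$$
These functions are convex and weakly continuous, and they vanish on $[-e,e]$. With a constant $c'$ independent of $k$ and $\epsilon$,
$$\sum_i\phi_i^{k,\epsilon}\ge0,\qquad-\tau\le\phi_i^{k,\epsilon}\le c'(1+\|\cdot\|+G_i).\tag{4.6}$$
For summable weights $\beta_j>0$ and any indices $k_j$, define
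$$g_i^{(m)}=G_i+\sum_{j=1}^m\beta_j\phi_i^{k_j,(-1)^j},\qquad0\le m\le\infty.$$
By (4.6), each $\mathbf g^{(m)}$ is admissible, and its solution set contains $[-e,e]$. In the first part, we show that one new term, however small its weight, can draw an estimate towards either end of this segment. In the second part, we choose the weights.

*Part 1.* Fix $m\ge1$, the terms with $j<m$, and any $\beta=\beta_m>0$. Let $\epsilon=(-1)^m$, and write $\mathbf g^k$ for $\mathbf g^{(m)}$ with $k_m=k$. We claim that
$$|s(X_n(\mathbf g^k))-\epsilon|<\tfrac14\quad\text{for some }k\text{ and some }n\ge m.\tag{4.7}$$
Put $u_i=\sum_{j<m}\beta_jv_i^{k_j}$ and $x_i^k=\epsilon e+y_i^k$. Then $\sum_iu_i=0$, $\langle u_i,e\rangle=0$, and $x_i^k\rightharpoonup\epsilon e$. Lemma 4.3 and the weak continuity of the earlier terms give
$$g_i^k\ge\mu_i:=\langle u_i,\cdot\rangle+\beta\tau_i\big(\tfrac12|s(\cdot)-\epsilon|-1\big),\qquad g_i^k(x_i^k)\to-\beta\tau_i.\tag{4.8}$$

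Denote the data of the run on $\mathbf g^k$ by $\gamma_n^k$, $w_n^k$, $p_n^k$, $c_n^k=g_{i_n}^k(p_n^k)$, and $X_n^k$. For each $n$, these data and $1/\gamma_n^k$ are bounded in $k$. Indeed, if the earlier answers are bounded, continuity of the coefficient functions bounds $\gamma_n^k$, $1/\gamma_n^k$, and $w_n^k$. Comparing the proximal objective at $p_n^k$ and at $x_{i_n}^k$, and using (4.8), then bounds $p_n^k$ and $c_n^k$, and hence $X_n^k$.

Fix a free ultrafilter $\mathcal U$ on the positive integers. Let $\hat H$ be the ultrapower of $H$. It is the Hilbert space of classes $[x^k]$ of bounded sequences, with inner product $\lim_{\mathcal U}\langle x^k,y^k\rangle$, and it contains $H$ as the constant sequences. Put $\hat w_n=[w_n^k]$, $\hat p_n=[p_n^k]$, $\hat\gamma_n=\lim_{\mathcal U}\gamma_n^k>0$, and $\hat c_n=\lim_{\mathcal U}c_n^k$. Extend $s$ and $\mu_i$ to $\hat H$ by the same formulas, and define
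$$\hat g_i=\max\Big\{\mu_i,\ \sup_{n:\,i_n=i}\big(\hat c_n+\hat\gamma_n^{-1}\langle\hat w_n-\hat p_n,\cdot-\hat p_n\rangle\big)\Big\}.$$
The subgradient inequalities for $g_i^k$ and (4.8) show that
$$\hat g_i([x^k])\le\lim_{\mathcal U}g_i^k(x^k)\quad\text{for every bounded sequence }\{x^k\}.\tag{4.9}$$
In particular, $\hat g_i\in\Gamma_0(\hat H)$ and $\hat g_{i_n}(\hat p_n)=\hat c_n$. It follows that $\hat p_n=prox_{\hat\gamma_n\hat g_{i_n}}\hat w_n$. Gram matrices in $\hat H$ are $\mathcal U$-limits of Gram matrices in $H$, and the coefficients are continuous. By induction, the run on $\hat{\mathbf g}$ from the same starting vectors has queries $(\hat\gamma_n,\hat w_n)$ and estimates $[X_n^k]$.

By Lemma 4.3(ii), the point $\hat x=[x_i^k]$ does not depend on $i$. It satisfies $\langle u_i,\hat x\rangle=0$. From (4.8) and (4.9), we get $\hat g_i(\hat x)=-\beta\tau_i$ and $u_i\in\partial\hat g_i(\hat x)$. Since $\sum_iu_i=0$, the problem $\hat{\mathbf g}$ has multipliers, and its optimal value is $-\beta\tau$. Moreover,
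$$\sum_i\hat g_i\ge-\beta\tau+\tfrac12\beta\tau|s(\cdot)-\epsilon|,$$
so $s=\epsilon$ at all its minimizers. Soundness yields $\lim_{n\to\infty}\lim_{\mathcal U}s(X_n^k)=\epsilon$, which proves (4.7).

*Part 2.* Given $\beta_m$, choose $k_m$ and $n_m\ge m$ by (4.7). There is $\delta_m>0$ such that
$$|s(X_{n_m}(\mathbf g^{(\infty)}))-s(X_{n_m}(\mathbf g^{(m)}))|<\tfrac14$$
for all choices of the later indices and weights with $\sum_{j>m}\beta_j\le\delta_m$. To see this, take any sequence of such continuations whose tail weights tend to $0$. By (4.6), their components converge pointwise to $g_i^{(m)}$ and are at least $g_i^{(m)}-o(1)$ uniformly. So they Mosco converge, and Lemma 2.8 applies.

Choose recursively $\beta_m=2^{-m}\min\{1,\delta_1,\dots,\delta_{m-1}\}$. Then $\sum_{j>m}\beta_j\le\delta_m$, and so $|s(X_{n_m}(\mathbf g^{(\infty)}))-(-1)^m|<1/2$ for every $m$. Hence $\{X_n(\mathbf g^{(\infty)})\}$ does not converge weakly. □

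In both propositions, all terms of the bad problem grow at least quadratically. Their conjugates are therefore finite everywhere, and Fenchel's theorem shows that the problem has no duality gap.

## 5. The Weakest Condition on the Objective

We now fix $F$ and let the domains vary. A *splitting* of $F$ is any representation (1.1) with the given $N\ge2$. Affine hulls and spans are taken without closure.

**Theorem 5.1.** *Let $H$ be separable, and let $F\in\Gamma_0(H)$ have a nonempty set $S$ of minimizers. The following statements are equivalent:*

*(i) $\operatorname{aff}\operatorname{dom}F=H$, or $S$ is an affine subspace of finite codimension;*

*(ii) for every splitting of $F$, the sequence $\{y_n\}$ of (3.1) converges strongly to a point of $S$;*

*(iii) some continuous method that is sound on $H$ has weakly convergent estimates on every splitting of $F$ with $f=0$.*

*If (i) fails and $\operatorname{span}\operatorname{dom}F^*$ is infinite-dimensional, then every continuous method that is sound on $H$ has unbounded estimates on some splitting.*

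*Proof.* We may assume that $0\in S$ and $F(0)=0$, so that $F\ge0$. Put $E=\operatorname{span}\operatorname{dom}F$ and $M=\operatorname{span}\operatorname{dom}F^*$.

Suppose that $E=H$. Any $\mathbf x\in H^N$ has components $x_i=a_i-b_i$ with $a_i,b_i\in\operatorname{cone}\operatorname{dom}F$. Adding $\sum_jb_j$ to each component puts all components in this cone and leaves $Q\mathbf x$ unchanged. Hence $\mathcal K=\mathbf V^\perp$ for every splitting, and (AB) holds. By Lemma 2.2 and Theorem 3.1, (i) implies (ii). Also (ii) implies (iii).

Now suppose that (i) fails, and fix a continuous method that is sound on $H$. We take $g_3=\cdots=g_N=0$. We construct a complete metric space of pairs $(g_1,g_2)$ and show that a generic pair both sums to $F$ and makes the method diverge.

*Part 1.* We find $\bar w,v_j\in H$ such that
$$\|v_j\|\to\infty,\qquad\langle\bar w,x\rangle+|\langle v_j,x\rangle|\le1+F(x)\quad\text{for all }x,j.\tag{5.1}$$
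Since $F=F^{**}$, the function $F$ is invariant under translations in $M^\perp$. If $\dim M<\infty$, the proper subspace $E\supset M^\perp$ is closed. We then take $\bar w=0$ and $v_j=je$ with a unit vector $e\perp E$.

If $\dim M=\infty$, we adapt the duality between generating and normal cones [24]. Let $B=\{x:F(x)+\|x\|\le1\}$. The closed convex set $B-B\subset E$ has empty interior. So there are $u_j$ with $\|u_j\|\ge4^j$ and $|\langle u_j,\cdot\rangle|\le1$ on $B$. Since $x/(1+F(x)+\|x\|)\in B$ for $x\in\operatorname{dom}F$, we have $(F+\|\cdot\|)^*(\pm u_j)\le1$. Fenchel's theorem gives $w_j^\pm$ with $F^*(w_j^\pm)\le1$ and $\|w_j^\pm\mp u_j\|\le1$. Set
$$\bar w=\sum_{j\ge1}2^{-j-1}(w_j^++w_j^-),\qquad v_j=2^{-j-1}(w_j^+-w_j^-).$$
The series converges because $\|w_j^++w_j^-\|\le2$, and $\|v_j\|\ge2^{-j}(4^j-1)$. The vectors $\bar w\pm v_j$ lie in the closed convex set $\{F^*\le1\}$. This proves (5.1).

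In both cases, we may assume that $e_j:=v_j/\|v_j\|\rightharpoonup e$, where $e=0$ is allowed. By (5.1), $\operatorname{dom}F\subset e^\perp$. Put $H_1=\{x:\langle e,x\rangle\ge0\}$, $H_2=-H_1$, and
$$\mathcal X=\{(g_1,g_2)\in\Gamma_0(H)^2:\ \chi_{H_i}-1\le g_i\le F/2,\ i=1,2\}.$$
This set contains $(F/2,F/2)$ and is closed under Mosco limits. By Lemma 2.6(iii), it is a complete metric space.

Let $\mathcal P\subset\mathcal X$ consist of the pairs $g_i=\alpha_i+\chi_{H_i}$, where $\alpha_i$ is a maximum of finitely many continuous affine functions and $-1\le\alpha_i\le F/2$. Every function in $\Gamma_0(H)$ is a countable supremum of continuous affine functions, so $\mathcal P$ is dense by Lemma 2.6(i). A problem $\mathbf g\in\mathcal P$ depends only on the projection onto a finite-dimensional subspace $Z_{\mathbf g}$, where it is polyhedral and bounded below. Hence its solution set $S_{\mathbf g}$ is nonempty and it has multipliers [21, Corollary 27.3.2 and Theorem 23.8].

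*Part 2.* For $\mathbf g\in\mathcal P$, a continuous affine function $\ell$, and $\eta>0$, we claim that
$$\big(\max\{g_1,\ell-\eta\langle v_j,\cdot\rangle\},\ \max\{g_2,\ell+\eta\langle v_j,\cdot\rangle\}\big)\ \text{ Mosco converges to }\mathbf g.\tag{5.2}$$
The lower limit condition holds because these functions dominate $g_1,g_2$. For $x\in H_1$, put
$$x_j=x+\big(|\langle e_j-e,x\rangle|+\|v_j\|^{-1/2}\big)e_j.$$
Then $x_j\to x$, $x_j\in H_1$ for large $j$, and $\langle v_j,x_j\rangle\ge\|v_j\|^{1/2}$. So the first maximum at $x_j$ eventually equals $\alpha_1(x_j)$, which tends to $g_1(x)$. Outside $H_1$, all values are $+\infty$. The second component is symmetric, and (5.2) follows.

For a continuous affine function $a\le F$ and an integer $r\ge1$, let
$$\mathcal O_{a,r}=\{\mathbf g\in\mathcal X:\ g_1(x)+g_2(x)>a(x)-1/r\ \text{ whenever }\|x\|\le r\}.$$
Its complement is closed, by weak compactness of the ball and the lower limit condition. To prove density, choose $\eta\in(0,1)$ so small that $a_\eta:=(1-\eta)a+\eta(\langle\bar w,\cdot\rangle-1)$ exceeds $a-1/r$ on the ball. By (5.1), $a_\eta\pm\eta\langle v_j,\cdot\rangle\le F$. So the pairs (5.2), with $a_\eta/2$ and $\eta/2$ in place of $\ell$ and $\eta$, belong to $\mathcal O_{a,r}$. Thus $\mathcal O_{a,r}$ is open and dense. Taking countably many $a$ with supremum $F$, we conclude that $g_1+g_2=F$ on a residual subset of $\mathcal X$.

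*Part 3.* We first prove a selection property:

(∗) If $\mathbf g\in\mathcal P$, $w\in\operatorname{dom}F^*$, and $S_{\mathbf g}$ meets the set $\{\langle w,\cdot\rangle\le t\}$, then $\mathbf g$ is a limit of problems in $\mathcal P$ whose solutions all lie in that set.

Let $c=\max\{F^*(w)-t,0\}$ and $b=(\max\{\langle w,\cdot\rangle-t,0\}-c)/(1+c)$. Then $-1\le b\le F$. For $\eta\in(0,1)$, the pair $((1-\eta)g_i+\eta b/2)_{i=1,2}$ lies in $\mathcal P$ and has the solution set $S_{\mathbf g}\cap\{\langle w,\cdot\rangle\le t\}$. It tends to $\mathbf g$ as $\eta\to0$. This proves (∗).

Suppose that $\dim M=\infty$. For $\mathbf g\in\mathcal P$, choose $w\in\operatorname{dom}F^*\setminus Z_{\mathbf g}$. Since $S_{\mathbf g}+Z_{\mathbf g}^\perp=S_{\mathbf g}$, the functional $\langle w,\cdot\rangle$ is unbounded below on $S_{\mathbf g}$. By (∗), for each $r$, the problems in $\mathcal P$ whose solutions all have norm greater than $r$ are dense. By soundness and Lemma 2.8, the set
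$$\{\mathbf g\in\mathcal X:\|X_n(\mathbf g)\|>r\text{ for some }n\}$$
is dense and open. Hence the estimates are unbounded on a residual set.

Suppose that $\dim M<\infty$, so that $v_j=je$. The pairs (5.2) with $\ell=0$ and $\eta=1$ lie in $\mathcal P$, and their sums lie between $0$ and $F$. So the problems $\mathbf g\in\mathcal P$ with $S\subset S_{\mathbf g}$ are dense. If some $w\in\operatorname{dom}F^*$ is unbounded below on $S$, the preceding argument applies again.

Otherwise each $w\in\operatorname{dom}F^*$ is bounded on $S$, since $\langle w,\cdot\rangle\le F^*(w)$ there. Then $S\cap M$ is bounded, and $\operatorname{dom}F^*$ is a neighborhood of $0$ in $M$ [21, Theorem 27.1]. Since $S=(S\cap M)+M^\perp$ and (i) fails, $S\cap M$ contains a point $p\ne0$. Choose a positive multiple $w$ of $p$ with $\pm w\in\operatorname{dom}F^*$, and put $t=\langle w,p\rangle>0$. Apply (∗) to $\{\langle w,\cdot\rangle\le0\}$ and to $\{\langle-w,\cdot\rangle\le-t\}$. By soundness and Lemma 2.8, the sets
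$$\{\mathbf g:\langle w,X_n(\mathbf g)\rangle<t/3\text{ for some }n\ge r\},\qquad\{\mathbf g:\langle w,X_n(\mathbf g)\rangle>2t/3\text{ for some }n\ge r\}$$
are dense and open for each $r$. So $\langle w,X_n\rangle$ diverges on a residual set.

In each case, Baire's theorem and Part 2 give a splitting of $F$ with the stated divergence. □

## 6. Examples

**Example 1.** Let $H=\mathbb R$ and $f=0$. Let $g_1(x)=-\sqrt x$ for $x\ge0$ and $g_1(x)=+\infty$ otherwise, and let $g_2=\chi_{(-\infty,0]}$. Then $S=\{0\}$ and $\partial g_1(0)=\emptyset$, so the Davis–Yin operator has no fixed point. Theorem 3.1 still gives $y_n\to0$. In $\mathbb R^2$, by contrast, take the closed upper and lower half-planes as domains. By Proposition 4.2, no proximal method converges to a minimizer on all solvable problems with these domains.

**Example 2.** In $H=L^2(0,1)$, let $D_1=\{x:0\le x\le1\text{ a.e.}\}$, and let $D_2=H^1(0,1)$, the domain of the Dirichlet energy. The constant function $1/2$ lies in the quasi-relative interior [25] of both sets. The cone generated by $D_1-D_2$ is $L^\infty(0,1)$, a dense subspace that is not closed. By Proposition 4.4, every sound span method diverges on some solvable problem with these domains. Thus closedness cannot be dropped from (1.3), and a common quasi-relative interior point cannot replace it.

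**Example 3.** Let $D_1,D_2$ be closed subspaces with a nonclosed sum and $D=D_1\cap D_2\ne\{0\}$, and let $f=0$. Replace $y_n$ in (3.1) by its projection onto $D$. This replaces $\mathbf V$ by $\mathbf V'=\{(x,x):x\in D\}$. Since $(D_1\times D_2)-\mathbf V'=D_1\times D_2$ is a closed subspace, Lemma 2.2 gives a fixed point whenever $S\ne\emptyset$. The first case of the proof of Theorem 3.1 then gives strong convergence on every admissible problem. This method uses a projection that is tailored to the domains. It shows that Proposition 4.4 does not extend to arbitrary proximal methods, and that (iv) in Theorem 4.1 requires finite dimension.

**Example 4.** On $H=\ell^2$, the objective $F(x)=\|x\|_1+\|x\|^2$ is strongly convex, but its domain $\ell^1$ is a proper subspace, and $\operatorname{dom}F^*=H$. By Theorem 5.1, every continuous method that is sound on $H$ has unbounded estimates on some splitting of $F$. On the other hand, the nonnegative cone of $\ell^2$ spans $H$, although it has empty interior. So (3.1) converges strongly for every splitting of every solvable objective whose domain contains this cone.
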